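# Cautious Bayesian MPC Revisited: Short Proofs of the Regret Bound and the Bound on Unsafe Learning Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wabersich and Zeilinger that bounds the expected number of unsafe episodes of Cautious Bayesian MPC by its cumulative regret. Their argument by contradiction and case distinction is replaced by a comparison with one fixed reward level. The underlying regret bound is also proved from first principles, using a symmetry between true and sampled parameters in place of least-squares estimates and confidence sets. The original inequality relies on nonnegative episodic regret, and an example shows that it can fail otherwise. The resulting sublinear bound on unsafe episodes is shown to hold without this premise, and the same argument improves it to a logarithmic bound.

## I. INTRODUCTION

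A controller that learns by exploration may violate state constraints while its model is inaccurate, which raises the question of how often this happens. Bayesian model predictive control (MPC) [2] explores by drawing its prediction model from the posterior before each episode. Wabersich and Zeilinger [1] added a constraint tightening and an exact penalty to this scheme. Their main theorem [1, Theorem III.4] bounds the expected number of unsafe episodes by the cumulative regret divided by a design constant.

The only proof known to us has two layers. The first compares two closed-loop trajectories stage by stage, arguing by contradiction and splitting the time steps according to the sign of the reward difference. The second obtains a rate from the regret theorem of Osband and Van Roy [3], which builds on [4], [5]. That theorem requires least-squares confidence sets, a martingale tail bound, a high-probability discretization estimate, and a rearrangement of confidence widths. Analyses without confidence sets exist in other settings, e.g., for bandits [6] and for Gaussian process models with Gaussian noise [7].

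*Contributions:* Section III-B reduces the first layer to two inequalities. A correctly parametrized controller earns at least $-Tc_R$, and an unsafe one earns at most $-Tc_R-c_\delta$. Section III-A treats the second layer, where the confidence sets are replaced by an exchange of the true and the sampled parameter and the inequality $\cosh\ge1$. No result of the cited papers is used without proof. As a by-product, the bound on unsafe episodes improves from $\tilde{\mathcal O}(\sqrt N)$ to $\mathcal O(\log N)$.

One qualification concerns the statement itself. The last step of the proof in [1] bounds a sum of absolute regrets by the signed cumulative regret, which treats the correctly parametrized MPC as at least as good as every sampled one. We prove the printed inequality under this premise, show in Section IV that it is false without it, and prove its consequence for the learning rate in all cases.

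Several ingredients are due to others. Letting the penalty dominate the reward range is the idea of [1], the telescoping step is from [5], and the exponential supermartingale is the one used in [3], [4]. Lemma A.2 is a form of the counting argument of [3], [4], proved by a greedy assignment that we recall from [8]. Concentration has previously been transferred to posterior samples by way of an estimator, see [9, Lemma 2.1], and logarithmic counts of large losses are known in bandits as lenient regret [10].

### A. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)_+$ for the componentwise positive part, and $\mathbb 1$ for the vector of ones. All maps and selections are taken to be measurable.

For $t=0,\dots,T-1$, the system and the reward signal are

$$x(t+1)=f(x(t),u(t);\theta)+\epsilon_F(t),\qquad r(t)=\ell(t,x(t),u(t);\theta)+\epsilon_R(t). \tag{1}$$

The parameter $\theta$ is drawn from a known prior. The initial states of the episodes are i.i.d., as are the noise pairs $(\epsilon_F,\epsilon_R)$, and these are independent of each other and of $\theta$. The noise terms are sub-Gaussian,

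$$\mathbb E\exp\langle v,\epsilon\rangle\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v, \tag{2}$$

with $\sigma=\sigma_F>0$ and $\sigma=\sigma_R>0$, respectively. Inputs must lie in a set $\mathbb U$, and states should lie in $\mathbb X=\{x\mid g_x(x)\le\mathbb 1\}$.

## II. CAUTIOUS BAYESIAN MPC

### A. Soft-constrained model predictive control

Fix tightenings $0<\delta_0\le\delta_1\le\dots\le1$. Define the slacks $\rho_k(x)=(g_x(x)-(1-\delta_k)\mathbb 1)_+$ and the penalty $I(\rho)=c_1^\top\rho+c_2\rho^\top\rho$, where $c_1>0$ and $c_2\ge0$. At time $t$ and state $x$, the MPC with parameter $\theta'$ applies the first input of a maximizer of

$$\sum_{k=t}^{T-1}\big[\ell(k,\bar x_k,\bar u_k;\theta')-I(\rho_{k-t}(\bar x_k))\big]$$

subject to $\bar x_t=x$, $\bar x_{k+1}=f(\bar x_k,\bar u_k;\theta')$, and $\bar u_k\in\mathbb U$. Ties are resolved by a fixed rule.

Let $\mathbb E^\theta_{\theta'}$ denote expectation over the initial state and the noise when this controller acts on the system with parameter $\theta$. The future reward is

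$$V^\theta_{\theta',t}(x)=\mathbb E^\theta_{\theta'}\Big[\sum_{j=t}^{T-1}\big(\ell(j,x(j),u(j);\theta)-I(\rho_0(x(j)))\big)\,\Big|\,x(t)=x\Big], \tag{3}$$

with $V^\theta_{\theta',T}=0$. The value and the expected total slack of an episode are

$$\bar V(\theta,\theta')=\mathbb E_{x(0)}V^\theta_{\theta',0}(x(0)),\qquad P(\theta,\theta')=\mathbb E^\theta_{\theta'}\sum_{j=0}^{T-1}\mathbb 1^\top\rho_0(x(j)).$$

### B. Learning problem and algorithm

Before episode $e=0,\dots,N-1$, the algorithm draws $\theta_e$ from the posterior given the data $\mathbb D_e$, which consist of all earlier states, inputs, successor states, and rewards. It then runs the MPC with parameter $\theta_e$. Given $\mathbb D_e$, the parameters $\theta$ and $\theta_e$ are i.i.d., so

$$(\theta,\theta_e,\mathbb D_e)\ \text{ and }\ (\theta_e,\theta,\mathbb D_e)\ \text{ have the same law.} \tag{4}$$

The episodic regret, its counterpart for the sampled model, and the cumulative regret are

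$$\Delta_e=\bar V(\theta,\theta)-\bar V(\theta,\theta_e),\qquad \tilde\Delta_e=\bar V(\theta_e,\theta_e)-\bar V(\theta,\theta_e),\qquad \mathrm{CR}(N)=\sum_{e=0}^{N-1}\mathbb E\Delta_e.$$

For the regret to be defined, $\bar V(\theta,\theta)$ is taken to be integrable. Then (4) gives $\mathbb E\Delta_e=\mathbb E\tilde\Delta_e$.

We call episode $e$ *unsafe* if $P(\theta,\theta_e)\ge\delta_0$, and denote the number of such episodes by $N_{\rm unsafe}$. In [1], an episode is unsafe if a constraint is violated in expectation, which enters the proof there as $\mathbb E^\theta_{\theta_e}[\rho_0(x(j))_i]>\delta_0$ for some $i$ and $j$. Every such episode is counted by $N_{\rm unsafe}$.

## III. ANALYSIS

We use the two assumptions of [1]. The first is slightly weakened, since [1] places the absolute value inside the expectation. Sufficient conditions for it are a separate topic of [1] and are not needed here.

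**Assumption 1.** There is an $L_V>0$ such that, for almost every $\theta'$ and all $t=1,\dots,T$, the function $W_t^{\theta'}(y)=\mathbb E_{\epsilon_F}V^{\theta'}_{\theta',t}(y+\epsilon_F)$ is finite and satisfies $|W_t^{\theta'}(y)-W_t^{\theta'}(y')|\le L_V\|y-y'\|$ for all $y,y'$.

**Assumption 2.** The bounds $|\ell|\le c_R$ and $\|f\|\le c_F$ hold for all admissible arguments and parameters.

### A. Bounding the regret without confidence sets

For $h\in\{\ell,f\}$, write $h_\theta(z)$ with $z=(t,x,u)$, and let $c_h$ and $\sigma_h$ be the corresponding bound and noise level. The complexity of the class $\{h_\theta\}$ is measured as in [3].

- The covering number $K_h(\alpha)$ is the least number of class members that approximate every member uniformly within $\alpha$. The Kolmogorov dimension is $\dim_K(h)=\limsup_{\alpha\downarrow0}\log K_h(\alpha)/\log(1/\alpha)$.
- A sequence $z_1,z_2,\dots$ is *$r$-independent* if for each $k$ some difference $q$ of two class members satisfies $\sum_{j<k}\|q(z_j)\|^2\le r^2$ and $\|q(z_k)\|>r$. The eluder dimension $d_h(s)$ is the greatest length of a sequence that is $r$-independent for some $r\ge s$. We set $\dim_E(h)=d_h(1/(NT))$.

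Each bound below is vacuous unless the quantities in it are finite. Define

$$\beta_h=8\sigma_h^2\log\big(NK_h((NT)^{-2})\big)+\frac{16c_h}{NT},\qquad B_h(s)=d_h(s)\Big(\frac{\beta_h}{s}+2c_hT\Big),$$

$$R_h=1+2c_hT\dim_E(h)+2\sqrt{\beta_h\dim_E(h)\,TN}.$$

**Theorem III.1.** *Under Assumptions 1 and 2, for all $s_\ell,s_f>0$,*

$$\sum_{e=0}^{N-1}\mathbb E\big(|\tilde\Delta_e|-Ts_\ell-TL_Vs_f\big)_+\le B_\ell(s_\ell)+L_VB_f(s_f). \tag{5}$$

*In particular,*

$$\mathrm{CR}(N)\le\sum_{e=0}^{N-1}\mathbb E|\tilde\Delta_e|\le R_\ell+L_VR_f. \tag{6}$$

The proof is given in Appendix A. Since $\log K_h((NT)^{-2})\le(2\dim_K(h)+o(1))\log(NT)$, the right-hand side of (6) is

$$\tilde{\mathcal O}\Big(\sigma_R\sqrt{\dim_K(\ell)\dim_E(\ell)TN}+L_V\sigma_F\sqrt{\dim_K(f)\dim_E(f)TN}\Big),$$

which is the bound of [1, Theorem III.1]. As for the bound in [3], this notation omits logarithms and the additive terms without the factor $\sqrt N$, and it reads $\dim_K$ as at least one.

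### B. Bounding the expected number of unsafe episodes

The main theorem rests on a single reward level that separates unsafe controllers from correctly parametrized ones. This level does not depend on the parameter, so it applies to the true and the sampled model alike.

**Theorem III.2.** *Let $|\ell|\le c_R$, and let $\min_i c_{1,i}\ge(2Tc_R+c_\delta)/\delta_0$ for some $c_\delta>0$. Suppose that the correctly parametrized MPC has zero expected slack, i.e., $P(\theta,\theta)=0$ almost surely.*

*(i) Almost surely, $c_\delta N_{\rm unsafe}\le\sum_e(\Delta_e)_+$. In particular, if the episodic regrets are nonnegative, then*

$$\mathbb E N_{\rm unsafe}\le \mathrm{CR}(N)/c_\delta. \tag{7}$$

*(ii) Under Assumptions 1 and 2, whatever the signs of the episodic regrets,*

$$\mathbb E N_{\rm unsafe}\le (R_\ell+L_VR_f)/c_\delta \tag{8}$$

*and*

$$\mathbb E N_{\rm unsafe}\le\frac{2}{c_\delta}\Big[B_\ell\Big(\frac{c_\delta}{4T}\Big)+L_VB_f\Big(\frac{c_\delta}{4TL_V}\Big)\Big]. \tag{9}$$

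The proof is given in Appendix B, and part (i) does not depend on Theorem III.1. Inequality (7) is the main theorem of [1], with the same penalty weight and without rounding up. Inequality (8) is the rate that [1] deduces from it.

In (9), the eluder dimensions are evaluated at scales independent of $N$, so $N$ enters only through $\beta_\ell$ and $\beta_f$. If these eluder dimensions and the Kolmogorov dimensions are finite, then $\mathbb EN_{\rm unsafe}=\mathcal O(\log N)$.

## IV. EXAMPLE

The MPC problem ignores the noise, so a wrong parameter can outperform the true one. The following example shows that (7), even after rounding up, can then fail.

Let $T=2$, $N=1$, $x(0)=0$, $\mathbb U=[-\frac12,\frac12]$, and let $\epsilon_F$ be uniform on $\{-1,1\}$. For $\theta=(\theta_R,\theta_F)$, set

$$f(x,u;\theta)=\theta_Fu,\qquad \ell(0,x,u;\theta)=0,\qquad\ell(1,x,u;\theta)=\theta_R\sin(\pi x).$$

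Take $g_x(x)=x/4$, $\delta_0=\delta_1=c_\delta=\frac12$, $c_R=1$, $c_1=9$, and $c_2=0$. The prior gives probability $0.495$ to each of $(1,1)$ and $(-1,1)$, and probability $0.01$ to $(1,11)$.

The input $u(0)=\theta'_R/(2\theta'_F)$ attains the largest possible MPC objective, namely $1$, and we select it. With the true parameter it gives $x(1)\le\frac32$, so $P(\theta,\theta)=0$. The function $V^\theta_{\theta,1}(x)=\theta_R\sin(\pi x)-9(x/4-1/2)_+$ is Lipschitz, and $f$ and $\ell$ are bounded. All printed hypotheses of [1, Theorem III.4] therefore hold.

If $\theta$ and $\theta_0$ both lie in $\{(1,1),(-1,1)\}$, the noise reverses the sign of the sine. Then $\Delta_0=-1+\theta_R\theta_{0,R}$, which has conditional mean $-1$. In the remaining cases $x(1)\le6.5$, so $\Delta_0\le2+9\cdot\frac98<13$. Hence

$$\mathrm{CR}(1)\le-0.99^2+0.02\cdot13<-\tfrac12,\qquad\text{so}\qquad\lceil \mathrm{CR}(1)/c_\delta\rceil\le-1.$$

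Replacing this negative bound by zero does not repair the statement. With positive probability $\theta=(1,11)$ and $\theta_0=(1,1)$, in which case $x(1)\ge4.5$ lies outside $\mathbb X$ for both noise values and the episode is unsafe.

## V. CONCLUSION

The bound on unsafe episodes of Cautious Bayesian MPC follows from comparing each value with a fixed reward level. The regret bound follows from one symmetrization, one counting argument, and a telescoping sum. Applying the same comparison to the sampled model removes the need for nonnegative regret and gives a logarithmic bound on the expected number of unsafe episodes.

## APPENDIX: PROOFS

### A. Proof of Theorem III.1

Fix $h\in\{\ell,f\}$ and drop it from the subscripts. Let $z_{e,t}$ be the point visited at time $t$ of episode $e$, and let $q_e=h_{\theta_e}-h_\theta$. The errors of the sampled model on past data and on new data are

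$$G_e=\sum_{e'<e}\sum_{t=0}^{T-1}\|q_e(z_{e',t})\|^2,\qquad w^h_{e,t}=\|q_e(z_{e,t})\|\le2c.$$

Set $G=\max_{e<N}G_e$.

**Lemma A.1.** $\mathbb EG\le\beta$.

*Proof.* Fix $e$. List the at most $NT$ observations of $h$ in $\mathbb D_e$ chronologically as $y_i=h_\theta(z_i)+\epsilon_i$. Let $\alpha=(NT)^{-2}$, and round each class member by a fixed rule to an $\alpha$-cover of size $K=K(\alpha)$. Denote the roundings of $h_\theta$ and $h_{\theta_e}$ by $a$ and $b$.

For a fixed element $b'$ of the cover, set $v_i=b'(z_i)-a(z_i)$ and

$$Z(b')=\exp\Big(\frac1{8\sigma^2}\sum_i\big(4\langle v_i,\epsilon_i\rangle-\|v_i\|^2\big)\Big).$$

The noise $\epsilon_i$ is independent of $(\theta,z_1,\dots,z_i,\epsilon_1,\dots,\epsilon_{i-1})$. Successive conditioning and (2) therefore give $\mathbb EZ(b')\le1$, and hence $\mathbb EZ(b)\le\sum_{b'}\mathbb EZ(b')\le K$.

Now take $v_i=b(z_i)-a(z_i)$ and define

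$$S=\sum_i\big(\|y_i-a(z_i)\|^2-\|y_i-b(z_i)\|^2\big)=\sum_i\big(2\langle v_i,y_i-a(z_i)\rangle-\|v_i\|^2\big).$$

We have $\|y_i-a(z_i)-\epsilon_i\|\le\alpha$ and $\|v_i-q_e(z_i)\|\le2\alpha$, and both $v_i$ and $q_e(z_i)$ have norm at most $2c$. With $\kappa=16c\alpha NT=16c/(NT)$, it follows that

$$\sum_i\big(4\langle v_i,\epsilon_i\rangle-\|v_i\|^2\big)\ \ge\ 2S+\sum_i\|v_i\|^2-\frac\kappa2\ \ge\ 2S+G_e-\kappa.$$

Thus $\mathbb E\exp\big((2S+G_e-\kappa)/(8\sigma^2)\big)\le K$.

Both $S$ and $G_e$ are functions of $(\theta,\theta_e,\mathbb D_e)$. Exchanging $\theta$ and $\theta_e$ reverses the sign of $S$ and preserves $G_e$. By (4), the last bound therefore also holds with $-S$ in place of $S$. Averaging the two bounds and using $\cosh\ge1$ gives

$$\mathbb E\exp\big((G_e-\kappa)/(8\sigma^2)\big)\le K.$$

Summing over $e$ and applying Jensen's inequality yields $\mathbb EG\le8\sigma^2\log(NK)+\kappa=\beta$. ∎

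**Lemma A.2.** *For every $s>0$, we have $\sum_{e,t}(w^h_{e,t}-s)_+\le d(s)\,(G/s+2cT)$.*

*Proof.* Fix $r\ge s$ and start with $\lfloor G/r^2\rfloor+T$ empty lists. Go through the points $z_{e,t}$ with $w^h_{e,t}>r$ chronologically, and append each to a list whose present entries $z$ satisfy $\sum_z\|q_e(z)\|^2\le r^2$.

Such a list exists. At most $T-1$ lists already contain a point of episode $e$, and at most $\lfloor G_e/r^2\rfloor$ of the others have a sum above $r^2$. Each list is $r$-independent by construction, so

$$\#\{(e,t)\mid w^h_{e,t}>r\}\le d(s)\,(G/r^2+T).$$

The left-hand side vanishes for $r\ge2c$. Integrating it over $r\ge s$ proves the claim. ∎

To prove the theorem, condition on $(\theta,\theta_e)$ and write $V_t=V^{\theta_e}_{\theta_e,t}$, $W_t=W_t^{\theta_e}$, and $z_t=z_{e,t}$. Along the trajectory of episode $e$, (3) and (1) give

$$V_t(x(t))=\ell_{\theta_e}(z_t)-I(\rho_0(x(t)))+W_{t+1}(f_{\theta_e}(z_t)),$$

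$$\mathbb E^\theta_{\theta_e}V_{t+1}(x(t+1))=\mathbb E^\theta_{\theta_e}W_{t+1}(f_\theta(z_t)).$$

The second line is finite because $W_{t+1}$ is Lipschitz and $f$ is bounded. Subtract it from the expectation of the first line and sum over $t$. The left-hand sides telescope to $\bar V(\theta_e,\theta_e)$. Subtracting $\bar V(\theta,\theta_e)$ cancels the penalties and leaves

$$\tilde\Delta_e=\mathbb E^\theta_{\theta_e}\sum_{t=0}^{T-1}\big[\ell_{\theta_e}(z_t)-\ell_\theta(z_t)+W_{t+1}(f_{\theta_e}(z_t))-W_{t+1}(f_\theta(z_t))\big].$$

By Assumption 1 and $w\le s+(w-s)_+$,

$$\big(|\tilde\Delta_e|-Ts_\ell-TL_Vs_f\big)_+\le\mathbb E^\theta_{\theta_e}\sum_{t=0}^{T-1}\big[(w^\ell_{e,t}-s_\ell)_+ +L_V(w^f_{e,t}-s_f)_+\big].$$

Taking expectations, summing over $e$, and applying the two lemmas gives (5).

Finally, choose $s_h=1/(NT)+\sqrt{\beta_h\dim_E(h)/(NT)}$. Then $d_h(s_h)\le\dim_E(h)$, so $NTs_h+B_h(s_h)\le R_h$. Together with (5) and $\mathbb E\Delta_e=\mathbb E\tilde\Delta_e$, this gives (6). ∎

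### B. Proof of Theorem III.2

A nonnegative slack with zero mean vanishes almost surely, so the correctly parametrized MPC pays no penalty. Since $\theta_e$ has the same law as $\theta$, almost surely

$$\bar V(\theta,\theta)\ge-Tc_R\qquad\text{and}\qquad\bar V(\theta_e,\theta_e)\ge-Tc_R.$$

In an unsafe episode,

$$\bar V(\theta,\theta_e)\le Tc_R-\big(\min_i c_{1,i}\big)P(\theta,\theta_e)\le-Tc_R-c_\delta.$$

Every unsafe episode therefore has $\Delta_e\ge c_\delta$ and $\tilde\Delta_e\ge c_\delta$.

Summing the first inequality over the unsafe episodes gives (i). Summing the second and using (6) gives (8). For (9), take $s_\ell=c_\delta/(4T)$ and $s_f=c_\delta/(4TL_V)$ in (5), so that the positive part there is at least $c_\delta/2$ in every unsafe episode. ∎
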